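# Tree-Like First-Order Rewritable Ontologies Are Linear TGDs over Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query answering under tuple-generating dependencies (TGDs) is commonly made decidable in one of two ways: queries are rewritten into first-order queries, or the anonymous part of the canonical model is kept tree-like. Linear TGDs have both properties. We prove the converse, up to views on the data. Let $\Sigma$ be a finite set of constant-free TGDs, and let databases and queries range over its whole schema. Call $\Sigma$ tree-like if, for some fixed $k$, the consequences of every database are captured by an instance with a tree decomposition whose root bag is the database domain and whose other bags have at most $k$ elements. We show that $\Sigma$ is first-order rewritable and tree-like if and only if it gives the same answers to all conjunctive queries as a finite set of conjunctive views followed by a finite set of linear TGDs. No further assumption is made on the rules or on their chase. Among first-order rewritable sets, these are also exactly the ones under which entailed queries split into independent parts with interfaces of bounded size. Every such set has rewritings whose disjuncts have linear size, and its linear form can be computed from $\Sigma$ and $k$.

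## 1. Introduction

### 1.1 Ontological Databases

An ontological database consists of a database $D$ and an ontology $\Sigma$, here a set of TGDs. A conjunctive query (CQ) is answered by the tuples that satisfy it in all models of $D \cup \Sigma$. These answers can be read off the chase of $D$, but the chase may be infinite, and the problem is undecidable in general.

### 1.2 Ontology Languages

Two principles account for many decidable languages with an infinite chase [Baget et al. 2011]. The first is *first-order rewritability*: every CQ can be compiled, together with $\Sigma$, into a union of CQs (UCQ) that is evaluated on $D$ alone. The second is *tree-likeness*: the objects invented by the rules form trees of bounded width attached to the database, as they do under guarded TGDs [Calì et al. 2013].

Linear TGDs, which have one body-atom, obey both principles [Calì et al. 2012a]. They still do when they are applied to the result of conjunctive views over the database. This two-layer design, with joins in the mappings and a lightweight ontology on top, is the usual architecture of ontology-based data access [Poggi et al. 2008].

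### 1.3 Aims and Objectives

Gottlob, Orsi and Pieris [2014] develop the rewriting algorithm XRewrite for linear TGDs and for the sticky TGDs of Calì et al. [2012b]. Three features of their work suggest a common question.

- They motivate stickiness by its ability to describe structures that are not tree-like.
- They parallelize rewriting by cutting a query at variables that can only be matched to constants. The parts are rewritten independently and then joined by a reconciliation rule.
- Their main optimization, query elimination, is available only for linear TGDs.

Is leaving tree-like structures the *only* way for a first-order rewritable ontology to go beyond linear TGDs over views? And which rewritable ontologies allow every query to be cut into parts that are reconciled through predicates of bounded arity?

One might expect a rich hierarchy, since first-order rewritable sets can behave very differently from linear ones. For every $K$, one of them needs rewritings whose disjuncts have $K$-fold exponential size [Ostropolski-Nalewaja et al. 2022]. We show that there is no such hierarchy among tree-like sets, and that both questions lead to the same class.

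### 1.4 The Existing Approach

Guarded TGDs can be translated into linear TGDs after a preprocessing of the data [Gottlob, Manna and Pieris 2014; Amarilli and Benedikt 2022]. The translation labels each atom with a finite type, which determines the part of the chase below it. It works because the *derivations* follow the tree.

We assume only that the *consequences* have a tree-like representation. The chase may connect arbitrarily many database constants through nulls, in ways that become redundant later (see Example 4.4). Indeed, a database and a set of TGDs can have a universal model of finite treewidth although no core chase sequence has bounded treewidth [Baget et al. 2023]. An argument that follows derivations is therefore unavailable.

### 1.5 Summary of Contributions

All results concern finite sets of constant-free TGDs, with databases and queries over the whole schema of the set.

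1. We isolate *decomposability*, a semantic form of the query splitting described above. Every tree-like set is decomposable.
2. We show that, under a first-order rewritable and decomposable set, an entailed query that cannot be split is entailed by a constant number of database facts, however large the query is. This is the main technical step.
3. We show that a constant bound of this kind yields an equivalent set of linear TGDs over conjunctive views. Together these results give the characterization (Theorem 6.4): a set is first-order rewritable and tree-like iff it is first-order rewritable and decomposable, iff it is equivalent to linear TGDs over views.
4. For every fixed set in this class, we obtain rewritings with linear-size disjuncts and query answering in NP. Given a bound on the width of a tree-like set, its first-order rewritability is semi-decidable, and its linear form is computable whenever it exists.

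**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes terminology. Section 4 studies decomposability, Section 5 proves the constant bound, and Section 6 constructs the linear rules. Section 7 gives consequences and examples showing that the hypotheses are needed. Section 8 concludes.

## 2. Related Work on Linearization

The closest result is due to Buron, Mugnier and Thomazo [2021]. They show that the chase of a rule set can be simulated by a single breadth-first step iff the set is bounded and *pieceful*. Piecefulness requires each rule application to map its frontier into the database or into the terms of one earlier application. Their theorem concerns bounded chases and a condition on derivations. Ours covers infinite chases and uses a condition on certain answers. Pieceful sets, which include the guarded and frontier-guarded ones, are tree-like in our sense. For guarded sets, our conclusion can also be obtained from the translations mentioned in Section 1.4. The idea of introducing one predicate per type comes from those translations.

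*Logical* equivalence to linear TGDs, without auxiliary predicates, has been characterized by closure and locality properties [Zhang, Zhang and Jiang 2020; Console et al. 2021]. Zhang and Jiang [2022] characterize the ontologies definable by linear TGDs under query equivalence. One of their conditions is that the entailed queries are recognized by a tree automaton. We assume no regularity, and the finite-state description is part of our conclusion.

The intersection of first-order rewritability with chase termination has also been studied. For the oblivious and semi-oblivious chase it coincides with boundedness [Bourhis et al. 2019]. For finite universal models, Ostropolski-Nalewaja et al. [2022] prove the analogous statement for *local* sets, a class defined through the Skolem chase. Finally, Zhang et al. [2020] show that there is no most expressive first-order rewritable ontology language. By Theorem 6.4, a single decidable language does cover all tree-like first-order rewritable sets of TGDs.

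## 3. Definitions and Background

### 3.1 Technical Definitions

**Instances.** Fix a finite schema $\mathcal R$ whose arities are at most $w\ge 1$. A *fact* is an atom over constants. An *instance* is a countable set of facts, and a *database* is a finite instance. We write $\mathrm{dom}(I)$ for the constants of $I$. Parts of a chase will often be used as databases, so we treat nulls simply as fresh constants, of which we assume an unlimited supply.

A *homomorphism* from $I$ to $J$ is a map $h$ on $\mathrm{dom}(I)$ with $h(I)\subseteq J$. It may move constants. If $I\subseteq J$, a *retraction* of $J$ onto $I$ is a homomorphism from $J$ to $I$ that is the identity on $\mathrm{dom}(I)$.

**Queries.** A *query* $p$ is a finite set of atoms over constants and variables, read as a Boolean CQ. A CQ together with a candidate answer is a query in this sense. We write $\mathrm{dom}(p)$ for the constants of $p$, and $|p|$ for its number of atoms. A *match* of $p$ in $I$ is an assignment to its variables that turns $p$ into a subset of $I$. The query $p[X/t]$ results from replacing $X$ by the term $t$. The database $p^\circ$ results from replacing all variables by distinct fresh constants.

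**Dependencies.** A TGD has the form $\varphi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\psi(\mathbf X,\mathbf Z)$, where the body $\varphi$ and the head $\psi$ are nonempty conjunctions of constant-free atoms. The variables $\mathbf X$ form its *frontier*. It is *linear* if its body is one atom. Throughout, $\Sigma$ is a finite set of TGDs over $\mathcal R$, and $a\ge1$ bounds the number of atoms in each of its bodies and heads.

A *model* is an instance that satisfies $\Sigma$. We say that $I$ *entails* $p$, written $I\models_\Sigma p$ or $I\models p$, if $p$ has a match in every model containing $I$. Equivalently, $p$ has a match in $\mathit{chase}(I,\Sigma)$ [Deutsch et al. 2008].

**Sound Extensions.** For a database $F$ and an instance $I$, let $F^I$ be the query obtained from $F$ by turning the constants outside $\mathrm{dom}(I)$ into distinct variables. We call $J$ a *sound extension* of $I$, written $I\sqsubseteq J$, if $I\subseteq J$ and $I\models F^I$ for every finite $F\subseteq J$.

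**Lemma 3.1.** *The following hold.*

1. *If $I\models p$, then $\mathrm{dom}(p)\subseteq\mathrm{dom}(I)$, and some finite subset of $I$ entails $p$.*
2. *If $I\models p$ and $h$ is a homomorphism from $I$ to $J$, then $J\models h(p)$.*
3. *If $I\sqsubseteq J$ and $\mathrm{dom}(p)\subseteq\mathrm{dom}(I)$, then $J\models p$ iff $I\models p$.*
4. *The relation $\sqsubseteq$ is transitive, and the union of a chain $I_0\sqsubseteq I_1\sqsubseteq\cdots$ is a sound extension of each member.*
5. *If $I\models p$, then $I\sqsubseteq I\cup p^\circ$. If $J$ retracts onto $I$, then $I\sqsubseteq J$.*

*Proof.* A match in the chase depends on finitely many chase steps, and $h$ extends to a homomorphism between the chases. This gives (1) and (2).

For (3), let a finite $F\subseteq J$ entail $p$, and let $N\supseteq I$ be a model. A match of $F^I$ in $N$ is a homomorphism from $F$ to $N$ that fixes $\mathrm{dom}(p)$. By (2), $N\models p$, so $p$ has a match in $N$. The other direction is monotonicity. Items (4) and (5) follow from (3) and the definitions. ∎

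**Types.** Let $I$ be a database, $B\subseteq\mathrm{dom}(I)$, and $r\ge1$. Two subsets of $I$ are *$B$-isomorphic* if they differ by a bijective renaming of constants outside $B$. From each $B$-isomorphism class of subsets with at most $r$ facts, take one member and replace its constants outside $B$ by fresh ones, using different constants for different classes. The union $T$ of these copies is denoted $\mathit{type}_r(I,B)$. It has the following properties.

- **(T1)** $\mathrm{dom}(T)\cap\mathrm{dom}(I)=B$, and some homomorphism from $T$ to $I$ is the identity on $B$.
- **(T2)** Each $F\subseteq I$ with $|F|\le r$ has a homomorphism to $T$ that is the identity on $B\cap\mathrm{dom}(F)$.
- **(T3)** $|T|\le t(r,|B|)$, where $t(r,j)=r\,(|\mathcal R|(j+rw)^w+1)^r$.

### 3.2 Query Answering via Rewriting

The set $\Sigma$ is *first-order rewritable* if every CQ has a UCQ that returns its certain answers on every database. Allowing arbitrary first-order queries gives the same notion, by the homomorphism preservation theorem of Rossman [2008].

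A number $r\geq 1$ is a *support bound for size $\ell$* if, whenever a database $D$ entails a query $p$ with $|p|\le\ell$, some subset of $D$ with at most $r$ facts entails $p$.

**Lemma 3.2.** *$\Sigma$ is first-order rewritable iff it has a support bound for every size.*

*Proof.* Regard the constants of a query as distinguished variables. Up to renaming, there are finitely many CQs with at most $\ell$ atoms, and the size of the largest disjunct in their rewritings is a support bound. Conversely, a CQ is rewritten by taking as disjuncts all databases within the support bound, each with a tuple that it entails as an answer. There are finitely many such pairs up to isomorphism. ∎

We also use the following result of König et al. [2015]. There is an algorithm that, given a set of TGDs and a CQ, halts iff the CQ has a UCQ rewriting, and in that case returns one.

### 3.3 Semantic Classes of TGDs

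A *tree decomposition* of an instance assigns sets of constants, called *bags*, to the nodes of a rooted, possibly infinite tree. The constants of each fact must lie together in some bag, and the nodes whose bags contain a given constant must be connected.

**Definition 3.3 (Tree-Likeness).** An instance $U\supseteq D$ is *canonical* for a database $D$ if, for every query $p$ with $\mathrm{dom}(p)\subseteq\mathrm{dom}(D)$, $p$ has a match in $U$ iff $D\models p$. The set $\Sigma$ is *$k$-tree-like* if every database $D$ has a canonical instance with a tree decomposition whose root bag is $\mathrm{dom}(D)$ and whose other bags have at most $k$ elements. It is *tree-like* if it is $k$-tree-like for some $k$.

Every universal model is canonical, but a canonical instance need not be a model.

**Definition 3.4 (Linearization).** Let $\mathcal V$ be a finite set of views, each defining a new predicate by a constant-free CQ over $\mathcal R$, and let $\mathcal V(D)$ be the set of view facts over $D$. Let $\Lambda$ be a finite set of linear TGDs, possibly with auxiliary predicates. The pair $(\mathcal V,\Lambda)$ is a *linearization* of $\Sigma$ if, for all databases $D$ and queries $p$ over $\mathcal R$,
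$$D\models_\Sigma p\quad\text{iff}\quad\mathcal V(D)\models_\Lambda p .$$

## 4. Decomposing Queries

### 4.1 Irreducible Queries

The decomposition of Gottlob, Orsi and Pieris [2014] keeps atoms together when they share a variable that *may* be matched to a null. We instantiate variables by constants for as long as possible, and keep atoms together only when they share a variable that *must* be matched to a null.

Link two atoms of a query if they share a variable. The connected components are the *blocks* of the query. Each variable-free atom is a *ground* block on its own. A query is entailed iff all its blocks are.

**Definition 4.1 (Irreducibility).** A query $p$ is *irreducible over* $I$ if it is a single non-ground block, $I\models p$, and $I\not\models p[X/c]$ for every variable $X$ of $p$ and every constant $c$.

**Lemma 4.2.** *If $I\models p$, then there is a substitution $\theta$ of constants for some variables of $p$ such that $I\models\theta(p)$ and every block of $\theta(p)$ is ground or irreducible over $I$.*

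*Proof.* Among the substitutions with $I\models\theta(p)$, take one that replaces the largest number of variables. ∎

**Definition 4.3 (Decomposability and Witnesses).** The set $\Sigma$ is *$k$-decomposable* if every query that is irreducible over some database has at most $k$ constants.

It has *$s$-bounded witnesses* if, whenever $p$ is irreducible over a database $D$ or is a single fact entailed by $D$, some subset of $D$ with at most $s$ facts entails $p$.

We omit $k$ and $s$ when they are existentially quantified.

Thus $k$-decomposability says that every certain answer is obtained by joining the answers to independent subqueries, each of which is a single atom or has at most $k$ distinguished variables. The split may depend on the answer and on the database.

**Example 4.4.** Consider the TGDs
$$\begin{aligned}
\sigma_1&:\ \mathit{member}(X,V)\to\exists Y\,\mathit{mentor}(X,Y),\mathit{member}(Y,V),\mathit{leads}(Y,V),\\
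\sigma_2&:\ \mathit{member}(X,V),\mathit{funds}(V,W)\to\exists Z\,\mathit{leads}(X,Z),\mathit{funds}(Z,W).
\end{aligned}$$
This set is neither frontier-guarded nor sticky. On the database $\{\mathit{member}(b,v),\mathit{funds}(v,c_1),\dots,\mathit{funds}(v,c_n)\}$, the oblivious chase connects the mentors of $b$, through nulls, to all the $c_i$.

These connections are redundant. When $X$ is a null, $\sigma_2$ is already satisfied with $Z=V$. Applying $\sigma_1$ exhaustively, and $\sigma_2$ only to database facts, therefore gives a universal model. It is tree-like, and it shows that the set has $2$-bounded witnesses.

**Lemma 4.5.** *Every $k$-tree-like set is $k$-decomposable.*

*Proof.* Let $p$ be irreducible over $D$, and let $\mu$ be a match of $p$ in a canonical instance as in Definition 3.3. If $\mu(X)=c\in\mathrm{dom}(D)$, then $D\models p[X/c]$, which is impossible. So the images of the variables avoid the root bag. They are connected, and hence all bags containing them lie in the subtree of one child $v$ of the root. Each constant of $p$ shares an atom with a variable. It thus occurs in this subtree and at the root, and so in the bag of $v$. ∎

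### 4.2 Models with Small Interfaces

Let $I\subseteq M$. Join two constants of $\mathrm{dom}(M)\setminus\mathrm{dom}(I)$ if they occur in a common fact of $M$. The connected components of this graph are the *components of $M$ over $I$*. The *anchors* of a component are the constants of $I$ that share a fact of $M$ with one of its elements.

The next lemma passes from queries to a model. Its proof alternates rule applications with folding, in the spirit of the core chase [Deutsch et al. 2008].

**Lemma 4.6.** *Let $\Sigma$ be $k$-decomposable. For every instance $I$, there is a model $M$ with $I\sqsubseteq M$ in which each component over $I$ has at most $k$ anchors.*

*Proof.* A query that is irreducible over $I$ is irreducible over each finite subset of $I$ that entails it. It therefore has at most $k$ constants.

Enumerate the facts of $I$. We define queries $p_0=\varnothing,p_1,\dots$, all entailed by $I$. Obtain $p_i^+$ from $p_i$ by adding

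- the next fact of $I$, if there is one, and
- for each TGD and each mapping of its body into $p_i$, the corresponding image of its head, with previously unused variables for the existential ones.

Then $I\models p_i^+$. Let $\theta_i$ be given by Lemma 4.2, and put $p_{i+1}=\theta_i(p_i^+)$.

Each variable is either replaced by a constant at some stage or survives forever. Let $\theta$ be the union of the $\theta_i$, and let $M=\bigcup_i\theta(p_i)$, with the surviving variables read as fresh constants. Every finite subset of $M$ is contained in $p_j$ for all sufficiently large $j$. Hence $I\sqsubseteq M$.

If a body maps into $M$, then it maps into some $p_j$. A corresponding head lies in $p_j^+$, and its image under $\theta$ lies in $M$. Thus $M$ is a model.

Finally, a component with $k+1$ anchors would give a finite connected set of non-ground atoms with $k+1$ constants. This set would lie in one block of some $p_j$. That block is irreducible over $I$, a contradiction. ∎

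## 5. Bounding the Witnesses

Throughout this section, $\Sigma$ is $k$-decomposable, $r$ is a support bound for size $a$, and $s$ is a support bound for size $t(r,k)$. We fix a database $D$ and a query $q$ that is irreducible over $D$. Our goal is to show that at most $s$ facts of $D$ entail $q$.

### 5.1 An Informal Description

First-order rewritability bounds the number of facts needed for $q$ only in terms of $|q|$. To remove this dependence, we build a model in which $q$ is forced into a region generated by boundedly many facts.

First, we enlarge $q$ to an irreducible query $G$ with as many constants as possible. Decomposability guarantees that there is a maximum.

Next, we add entailed atoms to the database, treating their nulls as constants, whenever $G$ stays irreducible. Call the result $E$. By the choice of $G$, every small irreducible consequence that could not be added is attached only to constants of $G$.

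These remaining consequences follow from a seed $S$ of bounded size. We complete $E$ with a model $M$ generated from $S$. A rule body may lie partly in $E$ and partly in $M$. To handle such bodies, we generate $M$ from an instance $\Phi\sqsupseteq S$ that contains infinitely many copies of each small part of $E$. The union $E\cup M$ is then a model. Since $G$ is irreducible over $E$, its match lies in $M$, and so $S$ entails it.

### 5.2 The Construction

**Enlarging the Query.** A pair $(C,G)$ is *admissible* if $C$ is a database with $D\sqsubseteq C$, the query $G$ is irreducible over $C$, and some substitution of terms for variables maps $q$ into $G$. The pair $(D,q)$ is admissible, and every admissible pair has $|\mathrm{dom}(G)|\le k$. Fix an admissible pair that maximizes $|\mathrm{dom}(G)|$, and put $H=\mathrm{dom}(G)$. Note that $\mathrm{dom}(q)\subseteq H$.

An instance $I$ is *quiet* if $C\sqsubseteq I$ and $G$ is irreducible over $I$.

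**Lemma 5.1.** *Let $I$ be a quiet database, and let $p$ be irreducible over $I$. Then $I\cup p^\circ$ is quiet, or $\mathrm{dom}(p)\subseteq H$.*

*Proof.* Assume that $p$ and $G$ have no common variables, and that $I'=I\cup p^\circ$ is not quiet. Since $C\sqsubseteq I\sqsubseteq I'$, this means that $I'\models G[X/c]$ for some variable $X$ and some $c\in\mathrm{dom}(I')$. If $c$ were in $\mathrm{dom}(I)$, Lemma 3.1(3) would give $I\models G[X/c]$, although $I$ is quiet. So $c$ is the constant that replaced some variable $Y$ of $p$.

Put $G'=p\cup G[X/Y]$. Then $I'\models G'$, and hence $I\models G'$. The query $G'$ is a single block, since its two parts share $Y$. Each variable of $G'$ belongs to $p$ or to the renamed copy of $G$, and both are irreducible over $I$. Thus no variable of $G'$ can be replaced by a constant without losing entailment.

It follows that $(I,G')$ is admissible. As $\mathrm{dom}(G')=H\cup\mathrm{dom}(p)$, maximality gives $\mathrm{dom}(p)\subseteq H$. ∎

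**The Seed.** Let $S=\mathit{type}_r(C,H)$, so that $|S|\le t(r,k)$. For small queries, $S$ can stand in for all of $C$.

**Lemma 5.2.** *Let $I\supseteq S$ be a database with $\mathrm{dom}(I)\cap\mathrm{dom}(C)=H$. Let $p$ be a query with $|p|\le a$ and $\mathrm{dom}(p)\subseteq\mathrm{dom}(I)$. If $C\cup I\models p$, then $I\models p$.*

*Proof.* By the choice of $r$, $F\cup I\models p$ for some $F\subseteq C$ with $|F|\le r$. By (T2), $F$ has a homomorphism to $S$ that fixes the constants which $F$ shares with $I$. Extend it by the identity on $\mathrm{dom}(I)$, and apply Lemma 3.1(2). ∎

**Saturation.** We build increasing sequences of databases $\Phi_i\subseteq E_i$, starting from $\Phi_0=S$ and $E_0=C\cup S$. Each stage serves one task of the following kinds.

- **Addition of a query $p$ with $|p|\le a$.** If $E_i\models p$ and $E_i\cup p^\circ$ is quiet, put $E_{i+1}=E_i\cup p^\circ$ and $\Phi_{i+1}=\Phi_i$.
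- **Copying of a set $\beta$ of at most $a$ facts.** If $\beta\subseteq E_i$, obtain $\beta'$ from $\beta$ by renaming the constants outside $\mathrm{dom}(\Phi_i)$ to distinct fresh ones. Put $E_{i+1}=E_i\cup\beta'$ and $\Phi_{i+1}=\Phi_i\cup\beta'$.

If the condition of a task fails, nothing changes. Fresh constants are drawn from a countable pool, so there are countably many tasks. We serve each of them infinitely often, as in the usual construction of existentially closed structures. Let $E=\bigcup_iE_i$ and $\Phi=\bigcup_i\Phi_i$.

**Lemma 5.3.** *The instances $E_i$ and $E$ are quiet, $E_i\sqsubseteq E$ for all $i$, and $S\sqsubseteq\Phi$.*

*Proof.* By construction, $\mathrm{dom}(\Phi_i)\cap\mathrm{dom}(C)=H$. We show by induction that $E_i$ is quiet and $C\cup\Phi_i\sqsubseteq E_i$, and that $E_i\sqsubseteq E_{i+1}$ and $\Phi_i\sqsubseteq\Phi_{i+1}$. We use the fact that an instance which retracts onto a quiet instance is quiet, by Lemma 3.1(2) and (5).

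*Base step.* By (T1), $E_0=C\cup\Phi_0$ retracts onto $C$.

*Inductive step.* For an addition, the claims follow from its condition and Lemma 3.1(4) and (5). Consider a copying. Undoing the renaming retracts $E_{i+1}$ onto $E_i$, so $E_i\sqsubseteq E_{i+1}$ and $E_{i+1}$ is quiet. The fresh constants do not occur in $E_i$, and hence
$$E_{i+1}^{\,C\cup\Phi_{i+1}}=E_i^{\,C\cup\Phi_i}\cup\beta' .$$
The first part is entailed by $C\cup\Phi_i$, and the second is contained in $\Phi_{i+1}$. Thus $C\cup\Phi_{i+1}\sqsubseteq E_{i+1}$.

Finally, $E_i\models\beta^{\Phi_i}$. The induction hypothesis gives $C\cup\Phi_i\models\beta^{\Phi_i}$, and Lemma 5.2 gives $\Phi_i\models\beta^{\Phi_i}$. Since $\beta'=(\beta^{\Phi_i})^\circ$, we obtain $\Phi_i\sqsubseteq\Phi_{i+1}$.

The claims about $E$ and $\Phi$ now follow from Lemma 3.1(1) and (4). ∎

**Completion.** By Lemma 4.6, there is a model $M$ with $\Phi\sqsubseteq M$ whose components over $\Phi$ have at most $k$ anchors each. Choose its new constants so that $\mathrm{dom}(M)\cap\mathrm{dom}(E)=\mathrm{dom}(\Phi)$, and put
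$$N=E\cup M .$$
For every finite $F\subseteq M$ we have $F^E=F^\Phi$. Therefore $E\sqsubseteq N$.

### 5.3 Correctness of the Construction

Two lemmas show that $N$ is a model. The first deals with the small consequences of $E$.

**Lemma 5.4.** *If $E\models p$ and $|p|\le a$, then $p$ has a match in $N$.*

*Proof.* By Lemma 4.2, we may assume that $p$ is a single fact or is irreducible over $E$. Choose a stage $i$ that serves the addition of $p$ and is late enough that $E_i\models p$.

If $p$ is a fact, then $E_i\cup p$ is a sound extension of $E_i$ with the same constants. It is therefore quiet, and $p\subseteq E$.

Otherwise, $p$ is also irreducible over $E_i$. The addition cannot have taken place, since $p^\circ\subseteq E$ would contradict irreducibility over $E$. Lemma 5.1 thus gives $\mathrm{dom}(p)\subseteq H$. Since $C\sqsubseteq E$, we get $C\models p$, and Lemma 5.2 with $I=S$ gives $S\models p$. So $p$ has a match in the model $M\supseteq S$. ∎

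The second lemma handles rule bodies that meet both $E$ and $M$. We move the part in $E$ to one of its copies, satisfy the rule in $M$, and move the result back.

**Lemma 5.5.** *$N$ is a model.*

*Proof.* Let $h$ map the body of some $\sigma\in\Sigma$ into $N$. Let $\beta$ be the set of facts of $h(\mathit{body}(\sigma))$ that lie in $E$. The other facts lie in $M$.

Let $K$ be the union of the components of $M$ over $\Phi$ that meet the image of $h$. Let $A$ consist of the anchors of these components and the constants of $\Phi$ in the image of $h$. By the choice of $M$, the set $A$ is finite.

Choose a stage $i$ that serves the copying of $\beta$ and is late enough that $\beta\subseteq E_i$ and $A\subseteq\mathrm{dom}(\Phi_i)$. For this stage, let

- $\iota$ be the renaming from $\beta$ to $\beta'$, extended by the identity,
- $B$ be the set of fresh constants of $\beta'$, and
- $\rho$ be the retraction of $E_{i+1}$ onto $E_i$ that undoes $\iota$.

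The sets $K$, $A$ and $B$ are pairwise disjoint.

The constants of $\beta$ that occur in $\Phi$ belong to $A$, so $\iota$ does not move them. The constants that $\iota$ moves therefore do not occur in $M$. Since $\iota(\beta)=\beta'\subseteq M$, the map $\iota\circ h$ sends the body of $\sigma$ into $M$. As $M$ is a model, some $h'$ agrees with $\iota\circ h$ on the frontier and sends the head of $\sigma$ into $M$.

Split $h'(\mathit{head}(\sigma))$ into the set $P_1$ of facts that contain an element of $K$, and the remaining set $P_2$. All constants of $P_1$ lie in $K\cup A$. Let $p$ be the query obtained from $P_2$ by turning the constants outside $A\cup B$ into variables. Then
$$M\models p\ \Rightarrow\ \Phi\models p\ \Rightarrow\ E\models p\ \Rightarrow\ E_{i+1}\models p\ \Rightarrow\ E_i\models\rho(p).$$
The first and third implications use Lemma 3.1(3), the second uses $\Phi\subseteq E$, and the last uses Lemma 3.1(2). Since $P_2\subseteq M$, the first statement holds. By Lemma 5.4, $\rho(p)$ has a match $\mu$ in $N$.

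Define $\nu$ as the identity on $K\cup A$, as $\rho$ on $B$, and as $\mu$ on the other constants of $P_2$. Then $\nu(P_1)=P_1\subseteq N$ and $\nu(P_2)=\mu(\rho(p))\subseteq N$. So $\nu\circ h'$ maps the head of $\sigma$ into $N$.

It remains to check a frontier variable $X$. If $h(X)\in K\cup A$, then both $\iota$ and $\nu$ fix $h(X)$. Otherwise $h(X)$ does not occur in $M$, so it is a constant of $\beta$ that $\iota$ moves into $B$ and $\nu$ moves back. In both cases $\nu(h'(X))=h(X)$. ∎

**Theorem 5.6.** *Let $\Sigma$ be $k$-decomposable, let $r$ be a support bound for size $a$, and let $s$ be a support bound for size $t(r,k)$. Then $\Sigma$ has $s$-bounded witnesses.*

*Proof.* For single facts the claim holds because $t(r,k)\ge1$. Let $q$ be irreducible over $D$, and carry out the construction.

Since $N$ is a model containing $C$, the query $G$ has a match $\mu$ in $N$. If $\mu(X)=c\in\mathrm{dom}(E)$, then $E\sqsubseteq N$ gives $E\models G[X/c]$, although $E$ is quiet. Hence $\mu$ sends all variables outside $\mathrm{dom}(E)$. Every atom of $G$ contains a variable, so $\mu(G)\subseteq M$. From $S\sqsubseteq\Phi\sqsubseteq M$ we get $S\models G$, and thus $S\models q$.

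By (T1), $S$ maps onto some $C_0\subseteq C$ by a homomorphism that fixes $H$. Then $C_0\models q$ and $|C_0|\le t(r,k)$. Since $D\sqsubseteq C$, we have $D\models C_0^D$. By the choice of $s$, some $D_0\subseteq D$ with $|D_0|\le s$ entails $C_0^D$. Every model containing $D_0$ therefore receives a homomorphism from $C_0$ that fixes $\mathrm{dom}(q)$. By Lemma 3.1(2), it contains a match of $q$. Hence $D_0\models q$. ∎

## 6. Linearizing the Ontology

Assume now that $\Sigma$ has $s$-bounded witnesses, where $s\geq 1$.

### 6.1 An Informal Description

Views can detect all sets of at most $s$ facts. Each such set may still have infinitely many consequences, and we must generate them with finitely many linear rules.

Let $p$ be irreducible over a small database. Run the chase, treating its nulls as constants, until $p$ first ceases to be irreducible. The variables that can now be instantiated must take values created in the last step. So all resulting blocks are attached to one bounded set of constants. There may be many blocks, but their witnesses have only boundedly many isomorphism types over this set. One linear rule can create them all, and the remaining query has fewer variables.

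### 6.2 The Views and the Rules

Let $n=t(s,(s+a)w)$, so that $n\ge s$. Fix an ordered set of $2nw$ variables. A *pattern* is a nonempty set of at most $n$ atoms over $\mathcal R$ and these variables. For each pattern $\pi$, let $\mathbf X_\pi$ list its variables in order, and let $P_\pi$ be a new predicate of the corresponding arity.

The set $\mathcal V$ contains, for each pattern $\pi$ with at most $s$ atoms, the view
$$P_\pi(\mathbf X_\pi)\leftarrow\pi .$$
The set $\Lambda$ contains the rules
$$\begin{aligned}
P_\pi(\mathbf X_\pi)&\to\exists\mathbf Z\,P_{\pi'}(\mathbf X_{\pi'})&&\text{whenever }\Sigma\text{ implies }\pi\to\exists\mathbf Z\,\pi',\\
P_\pi(\mathbf X_\pi)&\to\alpha&&\text{for each atom }\alpha\in\pi,
\end{aligned}$$
where $\mathbf Z$ lists the variables of $\pi'$ that do not occur in $\pi$. The rules of the first kind are inclusion dependencies. No body repeats a variable, so $\Lambda$ is sticky as well as linear.

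### 6.3 Correctness of the Linearization

Fix an instance $J$ that satisfies $\Lambda$. Let $F$ be a nonempty database with $|F|\le n$, and let $h:\mathrm{dom}(F)\to\mathrm{dom}(J)$. We say that $J$ *records $F$ at $h$* if there are a pattern $\pi$ and a bijection $j$ from its variables to $\mathrm{dom}(F)$ with $j(\pi)=F$ and $P_\pi(h(j(\mathbf X_\pi)))\in J$.

**Lemma 6.1.** *Suppose that $J$ records $F$ at $h$.*

1. *$h(F)\subseteq J$.*
2. *If $1\le|F'|\le n$ and $F\sqsubseteq F\cup F'$, then $J$ records $F'$ at some $h'$ that agrees with $h$ on $\mathrm{dom}(F)\cap\mathrm{dom}(F')$.*

*Proof.* Item (1) follows from the rules of the second kind. For (2), let $\pi$ and $j$ be as above. Turn $F'$ into a pattern $\pi'$ by replacing each constant $c$ shared with $F$ by $j^{-1}(c)$, and the other constants by distinct variables outside $\pi$. There are enough variables for this. Since $F\sqsubseteq F\cup F'$, Lemma 3.1(2) shows that $\Sigma$ implies $\pi\to\exists\mathbf Z\,\pi'$. The corresponding rule of $\Lambda$ supplies $h'$. ∎

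**Lemma 6.2.** *If $J$ records $F$ at $h$ and $F\models_\Sigma p$, then $h(p)$ has a match in $J$.*

*Proof.* We use induction on the number of variables of $p$, for all $F$ and $h$ simultaneously. By Lemma 4.2, it suffices to consider single facts and irreducible queries. For a single fact, apply Lemma 6.1(2) with $F'=p$, and then Lemma 6.1(1).

Let $p$ be irreducible over $F$. It is entailed by at most $s$ facts, so $|\mathrm{dom}(p)|\le sw$. Take a finite chase sequence $F=I_0\sqsubseteq I_1\sqsubseteq\dots\sqsubseteq I_m$, with one rule application per step, such that $p$ has a match in $I_m$. Then $p$ is not irreducible over $I_m$. Let $i\ge1$ be least such that $p$ is not irreducible over $I_i$, and put
$$B=\mathrm{dom}(p)\cup\bigl(\mathrm{dom}(I_i)\setminus\mathrm{dom}(I_{i-1})\bigr).$$
One chase step creates at most $aw$ constants, so $|B|\le(s+a)w$.

Apply Lemma 4.2 to $p$ over $I_i$. The resulting $\theta$ replaces at least one variable. If $\theta(X)=c\in\mathrm{dom}(I_{i-1})$, then $I_i\models p[X/c]$, and hence $I_{i-1}\models p[X/c]$. This contradicts the choice of $i$. Therefore $\mathrm{dom}(\theta(p))\subseteq B$.

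Let $T=\mathit{type}_s(I_i,B)$. By (T3), $|T|\le n$. Each block of $\theta(p)$ is entailed by at most $s$ facts of $I_i$ and has its constants in $B$. By (T2) and Lemma 3.1(2), it is entailed by $T$. Thus $T\models\theta(p)$.

By (T1), $\mathrm{dom}(T)\cap\mathrm{dom}(F)=\mathrm{dom}(p)$, and $T^F$ has a match in $I_i$. Since $F\sqsubseteq I_i$, we get $F\sqsubseteq F\cup T$. By Lemma 6.1(2), $J$ records $T$ at some $h'$ that agrees with $h$ on $\mathrm{dom}(p)$.

The query $\theta(p)$ has fewer variables than $p$. By the induction hypothesis, $h'(\theta(p))$ has a match in $J$. Extending it by $X\mapsto h'(\theta(X))$ on the variables replaced by $\theta$ gives a match of $h(p)$. ∎

**Theorem 6.3.** *If $\Sigma$ has $s$-bounded witnesses, then $(\mathcal V,\Lambda)$ is a linearization of $\Sigma$, and its views have at most $s$ atoms.*

*Proof.* Suppose that $\mathcal V(D)\models_\Lambda p$, and let $N\supseteq D$ be a model of $\Sigma$. Add the fact $P_\pi(\mu(\mathbf X_\pi))$ for every pattern $\pi$ and every match $\mu$ of $\pi$ in $N$. The result contains $\mathcal V(D)$ and satisfies $\Lambda$. As $p$ is over $\mathcal R$, it has a match in $N$.

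Conversely, suppose that $D\models_\Sigma p$, and let $J\supseteq\mathcal V(D)$ satisfy $\Lambda$. Take $\theta$ from Lemma 4.2. Each block of $\theta(p)$ is entailed by some $F\subseteq D$ with $1\le|F|\le s$, and the views ensure that $J$ records $F$ at the identity. By Lemma 6.2, each block has a match in $J$. Hence so does $p$. ∎

We can now prove the main result.

**Theorem 6.4.** *Let $\Sigma$ be a finite set of constant-free TGDs over $\mathcal R$, with databases and queries ranging over all of $\mathcal R$. The following are equivalent.*

1. *$\Sigma$ is first-order rewritable and tree-like.*
2. *$\Sigma$ is first-order rewritable and decomposable.*
3. *$\Sigma$ has bounded witnesses.*
4. *$\Sigma$ has a linearization.*

*Proof.* Lemma 4.5 gives (1) ⇒ (2). Lemma 3.2 and Theorem 5.6 give (2) ⇒ (3). Theorem 6.3 gives (3) ⇒ (4).

For (4) ⇒ (1), let $(\mathcal V,\Lambda)$ be any linearization, and let $c$ bound the size of its views. The $\mathcal R$-facts of $\mathit{chase}(\mathcal V(D),\Lambda)$ form a canonical instance for $D$. To decompose it, give the root the bag $\mathrm{dom}(D)$. For each chase step, create a node whose bag consists of the constants in the head it produces. Attach this node to the node that first produced its body-atom, or to the root if that atom lies in $\mathcal V(D)$. Each constant of the new bag is fresh or lies in the parent bag. We obtain a tree decomposition whose non-root bags have size bounded in terms of $\Lambda$. So $\Sigma$ is tree-like.

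Each fact of this chase derives from one view fact, which derives from at most $c$ facts of $D$. Hence $c\ell$ is a support bound for size $\ell$, and Lemma 3.2 applies. ∎

## 7. Consequences and Limits

### 7.1 The Size and Depth of Rewritings

For every set covered by Theorem 6.4, a query can be rewritten by applying an algorithm for linear TGDs to $\Lambda$, keeping the disjuncts over view predicates, and unfolding the views. Optimizations designed for linear TGDs are thus available for the whole class. The following bounds also hold.

**Corollary 7.1.** *Fix a first-order rewritable, tree-like set $\Sigma$.*

1. *Every CQ with $\ell$ atoms has a UCQ rewriting with $2^{O(\ell\log\ell)}$ disjuncts, each with $O(\ell)$ atoms.*
2. *Deciding $D\models p$, with both $D$ and $p$ as input, is in NP.*
3. *If every database has a finite universal model, then there is a number $d$, independent of $D$ and $p$, such that $D\models p$ implies that $p$ has a match in the first $d$ levels of the chase of $D$.*

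*Proof.* Let $\Sigma$ have $s$-bounded witnesses. By Lemma 4.2, $s\ell$ is a support bound for size $\ell$. Up to renaming, there are $2^{O(\ell\log\ell)}$ candidate disjuncts with at most $s\ell$ atoms. This gives (1).

For (2), $\mathcal V(D)$ is computable in polynomial time, and entailment under a fixed set of guarded, hence also of linear, TGDs is in NP [Calì et al. 2013].

For (3), there are finitely many databases with at most $s$ facts, up to isomorphism. The finite universal model of each maps into finitely many levels of its chase. Take the maximum number of levels as $d$, and apply Lemma 4.2 to treat $p$ block by block. ∎

Item (3) proves the FUS/FES conjecture of Ostropolski-Nalewaja et al. [2022] in the special case of tree-like sets.

### 7.2 Computing the Linearization

First-order rewritability quantifies over infinitely many queries. Theorem 5.6 needs rewritings for only finitely many.

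**Corollary 7.2.** *There is an algorithm that, given $\Sigma$ and a number $k$ such that $\Sigma$ is $k$-tree-like, or merely $k$-decomposable, halts iff $\Sigma$ is first-order rewritable. When it halts, it returns a linearization.*

*Proof.* Run the algorithm of König et al. on all CQs with at most $a$ atoms, to obtain a support bound $r$. Then run it on all CQs with at most $t(r,k)$ atoms, to obtain a support bound $s$. If $\Sigma$ is first-order rewritable, all runs halt.

Conversely, if they halt, then $\Sigma$ has $s$-bounded witnesses by Theorem 5.6, and it is first-order rewritable by Theorem 6.4. The finitely many implications that define $\Lambda$ can then be decided by rewriting. ∎

### 7.3 The Hypotheses Are Needed

**Example 7.3 (Rewritability).** The TGD $\mathit{edge}(X,Y),\mathit{marked}(Y)\to\mathit{marked}(X)$ creates no nulls, so it is tree-like. It expresses reachability, so it is not first-order rewritable and has no linearization.

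**Example 7.4 (Tree-Likeness).** Add one rule to the product assertion discussed by Gottlob, Orsi and Pieris [2014]:
$$\mathit{zoo}(Z)\to\exists X\,\mathit{elephant}(X),\qquad \mathit{elephant}(X),\mathit{mouse}(Y)\to\mathit{biggerThan}(X,Y).$$
This set is sticky, and hence first-order rewritable. Over $\{\mathit{zoo}(z),\mathit{mouse}(c_1),\dots,\mathit{mouse}(c_m)\}$, the query $\{\mathit{biggerThan}(X,c_i)\mid 1\le i\le m\}$ is irreducible. So the set is not decomposable and has no linearization.

Its chase is always finite. Thus tree-likeness cannot be weakened to the requirement that each database has a universal model of some finite treewidth.

**Example 7.5 (Views).** The product rule of Example 7.4 alone has $2$-bounded witnesses, and so it has a linearization. No set of linear TGDs applied directly to the database is equivalent to it, even with auxiliary predicates. Under linear TGDs, every entailed fact follows from a single database fact.

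## 8. Conclusions

Among finite sets of constant-free TGDs, those that are first-order rewritable and tree-like are exactly those equivalent to linear TGDs over conjunctive views. A rewritable set lies outside this class only if it entails irreducible queries with unboundedly many constants. The ability to describe structures that are not tree-like is therefore precisely what stickiness, or any other rewritable class of such TGDs, can add to the expressive power of linear rules over views.

Three questions remain open here. Our linearizations are large, and we have not determined their optimal size. We do not know whether decomposability is decidable for sticky sets. Finally, Example 7.4 could be expressed with views that invent objects, and it would be useful to characterize linear TGDs over such views.
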